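# SHARP SOBOLEV REGULARITY OF THE TEMPERATURE IN INDUCTION HEATING PROBLEMS WITH NONLOCAL RADIATION AND SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the regularity of the state in a three-dimensional induction heating model with nonlocal radiation in a cavity. Druet, Klein, Sprekels, Tröltzsch, and Yousept showed that the temperature lies in $W^{1,q}$ for some $q>3$. We determine how much more can be guaranteed when the interfaces are smooth and disjoint and the data are smooth in each material. First, with no convexity assumption on the cavity, the temperature is shown to be piecewise $W^{s,p}$ for $1<p<\infty$ and $s<2+2/p$, with a piecewise log-Lipschitz gradient. Second, neither statement can be improved. For one coil ring in a sufficiently large spherical cavity, with piecewise constant coefficients, no nonzero voltage yields a temperature that is piecewise $W^{2+2/p,p}$ for any $1<p<\infty$, and the log-Lipschitz modulus is attained. Finally, piecewise polynomials of fixed degree on quasi-uniform meshes cannot approximate these temperatures in $H^1$ with order higher than two.

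**Key words.** induction heating, nonlocal radiation, view factor, shadows, optimal regularity, counterexample

**AMS subject classifications.** 35B65, 45P05, 35Q79, 49K20

## 1. Introduction.

In high-temperature furnaces, the surfaces that bound a transparent cavity exchange heat by radiation. Druet, Klein, Sprekels, Tröltzsch, and Yousept [DKSTY11] coupled this effect with heat conduction and the time-harmonic Maxwell equations, and they studied the optimal control of the coil voltages. Their analysis rests on a $W^{1,q}$ estimate for the temperature under the assumption of $C^1$ interfaces.

We ask how far this estimate can be improved by making the data smoother. Without the nonlocal term, elliptic bootstrapping would give a piecewise $C^\infty$ temperature. The radiation kernel, however, jumps along the edges of shadows even if the cavity is real-analytic.

**Problem formulation.** Let $\Omega\subset\mathbb R^3$ be the furnace, $\Gamma=\partial\Omega$, and let $\Omega_0$ be the cavity, $\Sigma=\partial\Omega_0$. The magnetic field is defined on a larger domain $O$ that contains the conductors $O_c$. Voltages $u_j$ in finitely many rings $R_j\subset O_c$ generate the current $j_g=\sum_j u_jv_j$. Let $\mathcal H(O)$ be the space of complex $L^2$ fields whose curl is in $L^2$ and vanishes outside $O_c$. The magnetic field $H\in\mathcal H(O)$ and the temperature $y>0$ satisfy

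$$i\omega\int_O\mu H\cdot\bar\psi+\int_{O_c}\mathfrak s^{-1}(\operatorname{curl}H-j_g)\cdot\operatorname{curl}\bar\psi=0,\tag{1.1}$$

$$\int_\Omega\kappa(\cdot,y)\nabla y\cdot\nabla\xi+\int_\Sigma G(\sigma y^4)\,\xi+\int_\Gamma\varepsilon\sigma(y^4-y_0^4)\,\xi=\int_\Omega f\xi\tag{1.2}$$

for all $\psi\in\mathcal H(O)$ and $\xi\in H^1(\Omega)$. Here $f=|\operatorname{curl}H|^2/(2\mathfrak s)$ in $O_c$ and $f=0$ elsewhere. The frequency $\omega$ and the radiation constant $\sigma$ are positive numbers. The remaining data are the permeability $\mu$, the electrical and thermal conductivities $\mathfrak s$ and $\kappa$, the emissivity $\varepsilon$, and the external temperature $y_0$.

Let $n$ be the unit normal on $\Sigma$ pointing into the cavity. Put $\Theta(z,x)=1$ if the open segment $]z,x[$ lies in the cavity, and $\Theta(z,x)=0$ otherwise. The view factor operator is

$$K\varphi(z)=\int_\Sigma w(z,x)\varphi(x)\,dS_x,\qquad w(z,x)=\frac{n(z)\cdot(x-z)\;n(x)\cdot(z-x)}{\pi|x-z|^4}\,\Theta(z,x).$$

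With $e=\sigma y^4$, the radiosity $J$ and the net flux $G(e)$ are given by

$$J=\varepsilon e+(1-\varepsilon)KJ,\qquad G(e)=J-KJ=\varepsilon(e-KJ).\tag{1.3}$$

**Earlier work.** The $W^{1,q}$ theory is due to [MY09, DKSTY11]. The operator $K$ is compact on $L^2$ for sufficiently smooth surfaces but not for polyhedral ones [Tii97, DP11]. Radiosity on polyhedra is analyzed in [Rat99, Han03]. For polyhedral scenes it is well known that occlusion produces jumps in derivatives of the illumination [LTG92, Arv94, ACS00].

For strictly convex domains with positive curvature, where there are no shadows, a kinetic analogue of $K$ maps bounded functions to Lipschitz functions [CHK19, Lemma 4.2]. In planar polygonal domains, the visible region is locally Lipschitz in the viewpoint away from reflex vertices [BCM26]. We know of no sharp regularity result, for $K$ or for the temperature, in smooth cavities with shadows.

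**Main results.** The first contribution is an estimate for smooth data and cavities of arbitrary shape (Theorem 4.1). In every material,

$$y\in W^{s,p}\quad\text{for }1<p<\infty,\ \ s<2+\frac2p,\tag{1.4}$$

and $\nabla y$ has the modulus of continuity $t\log(1/t)$. The proof uses two new smoothing properties of $K$ (Theorem 3.1). For one of them we approximate the surface by algebraic surfaces, a strategy that goes back to Yomdin (see [YC04]).

The second contribution is a furnace with real-analytic interfaces in which (1.4) fails at $s=2+2/p$, for every $p$ and every nonzero control (Theorem 5.1). The temperature is neither piecewise $H^3$ nor piecewise $W^{2,\infty}$. The mechanism is familiar from polyhedral scenes: a flat face is seen edge-on. A torus has no flat face, but its convex hull has two. The example is rotationally symmetric, and we do not claim that generic cavities behave as badly.

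Section 2 fixes the assumptions. Sections 3 and 4 contain the positive results. Section 5 presents the example and its consequence for the approximation of optimal states. Auxiliary results are collected in two appendices.

## 2. General assumptions and notation.

### 2.1. Notation.

We write $B^s_p$ for the Besov space $B^s_{p,p}$. It equals $W^{s,p}$ if $s>0$ is not an integer or if $p=2$. The Zygmund class $B^1_\infty$ contains the Lipschitz functions, and its elements have the modulus of continuity $t\log(1/t)$. We set $C^{2-}=\bigcap_{\alpha<1}C^{1,\alpha}$. The norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm, and $dS$ is two-dimensional Hausdorff measure.

Let $\mathcal D(\rho,d)$ be the class of $C^1$ domains $D$ of diameter at most $d$ such that, for each $z\in\Sigma=\partial D$, the open balls $B^\pm(z)=B(z\pm\rho n(z),\rho)$ lie in $D$ and in $\mathbb R^3\setminus\overline D$, respectively. Every bounded $C^{1,1}$ domain is in such a class. The ball condition gives

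$$|n(z)\cdot(x-z)|\le\frac{|x-z|^2}{2\rho},\qquad |n(x)-n(z)|\le\frac{|x-z|}{\rho}\qquad(x,z\in\Sigma).\tag{2.1}$$

For a unit vector $\theta$ with $n(z)\cdot\theta>0$, let $X(z,\theta)=z+\ell(\theta)\theta$ be the first point after $z$ at which the ray in direction $\theta$ meets $\Sigma$. Then $\ell(\theta)\ge2\rho\,n(z)\cdot\theta$. By the area formula,

$$K\varphi(z)=\int\varphi(X(z,\theta))\,dm_z(\theta),\qquad dm_z=\pi^{-1}(n(z)\cdot\theta)_+\,d\theta .\tag{2.2}$$

In particular, $w(z,\cdot)$ is a probability density. We also use the kernels

$$k_\delta(z,x)=\frac{n(z)\cdot(x-z)\;n(x)\cdot(z-x)}{\pi(|x-z|^4+\delta^4)},\qquad\delta\ge0,$$

which are uniformly bounded by (2.1). Thus $w=k_0\Theta$.

### 2.2. Assumptions on the data.

**(A1) Geometry.** The domain $O$ is bounded and simply connected. It is divided into finitely many material domains with $C^\infty$ boundaries. Each boundary component of a material is a component of $\partial O$ or of the boundary of exactly one other material. The furnace $\Omega\Subset O$ is smooth and convex and consists of materials $\Omega_0,\dots,\Omega_m$, with $\Omega_0\Subset\Omega$. The conductors, which include the rings, are materials with pairwise disjoint closures contained in $O$.

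**(A2) Coefficients.** The functions $\mu$ and $\kappa(x,y)$ are $C^\infty$ up to the boundary in each material and lie between positive constants. The same holds for $\mathfrak s$ in each conductor. The functions $\varepsilon:\Sigma\cup\Gamma\to(0,1]$ and $y_0:\Gamma\to(0,\infty)$ are $C^\infty$. Each $v_j\in C^\infty(\overline{R_j})^3$ is divergence free, tangent to $\partial R_j$, and extended by zero.

By [DKSTY11, Theorem 3.3], for every control $u$ the system (1.1)–(1.2) has a unique weak solution, with $y\in W^{1,q}(\Omega)$ for some $q>3$ and $y\ge\min y_0$. We write $y^{(i)}$ and $\kappa_i$ for the restrictions to $\Omega_i$, and $\nu_i$ for the outer normal of $\Omega_i$.

## 3. Radiation operator.

**THEOREM 3.1.** *Let the cavity be a domain $D\in\mathcal D(\rho,d)$.*

(i) *There is $C=C(\rho,d)$ such that*

$$\int_\Sigma|w(z,x)-w(z',x)|\,dS_x\le C|z-z'|\qquad\text{for all }z,z'\in\Sigma.$$

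*Hence $K$ maps $L^\infty(\Sigma)$ into $C^{0,1}(\Sigma)$.*

(ii) *If $\Sigma\in C^\infty$, then $K$ maps $C^{0,1}(\Sigma)$ into $B^s_p(\Sigma)$ for $1<p<\infty$ and $s<1+1/p$.*

The proof occupies four lemmas. For $z\in\Sigma$, define the shadow region and the part of its boundary that lies behind an obstacle:

$$U_z=\{z+\lambda(\zeta-z):\zeta\notin D,\ \lambda\ge1\},\qquad \Pi_z=\{x\in\partial U_z:\ ]z,x[\,\not\subset D\}.$$

A point $x\ne z$ lies outside $U_z$ exactly when $]z,x]\subset D$. Hence $\partial U_z\subset\overline D$ and $U_z\cap B^+(z)=\emptyset$. The latter property bounds $\lambda$ locally in the open half-space $\{n(z)\cdot(x-z)>0\}$, so $U_z$ is relatively closed there.

Part (a) of the next lemma adapts the known fact that an interior ball condition bounds the perimeter (cf. [ACM05]).

**LEMMA 3.2.** *The following hold with $C=C(\rho,d)$.*

(a) *The set $\Sigma\cup\partial U_z$ is covered by at most $C$ graphs of $1$-Lipschitz functions. In particular, its area in any ball of radius $r$ is at most $Cr^2$, and its $\delta$-neighborhood has volume at most $C\delta$ for $\delta\le1$.*

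(b) *At almost every $x\in\Pi_z$, a unit normal $\nu$ to $\partial U_z$ satisfies*

$$\nu\cdot(x-z)=0,\qquad|\nu-n(z)|\le|x-z|/\rho.$$

*Proof.* (a) Every point outside $D$ lies in the closure of an open ball of radius $\rho$ disjoint from $D$. By dilating and taking limits, we find for every $x\in\partial U_z$ a ball $B(x-\rho\nu(x),\rho)\subset U_z$ with $|\nu(x)|=1$. This ball misses $\partial U_z$, so

$$\nu(x)\cdot(x'-x)\ge-|x'-x|^2/(2\rho)\qquad(x,x'\in\partial U_z).$$

Divide $\partial U_z$ into at most $C$ sets of diameter at most $\rho/2$, on each of which $|\nu-\nu_*|\le1/4$ for some unit vector $\nu_*$. Using the inequality for both orders of $x,x'$ in such a set gives $|\nu_*\cdot(x'-x)|\le|x'-x|/2$. The set therefore lies in a $1$-Lipschitz graph. The same argument applies to $\Sigma$.

(b) Choose $\zeta\in\,]z,x[\,\setminus D$. The segment $]z,x[$ lies in $\overline D$, since otherwise $x$ would be interior to $U_z$. It is thus tangent to $\Sigma$ at $\zeta$, and $\nu=n(\zeta)$ satisfies both relations. A dilate of $B^-(\zeta)$ about $z$ is an open ball in $U_z$ with outer normal $\nu$ at $x$. Hence the approximate tangent plane of $\partial U_z$ at $x$ is $\nu^\perp$ whenever it exists. ∎

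**LEMMA 3.3.** *For $z,z'\in\Sigma$ and $h=|z-z'|$,*

$$m_z\{\theta:\Theta(z',X(z,\theta))=0\}\le C(\rho,d)\,h.$$

*Proof.* We may assume $0<h\le\rho/5$. Put $\tau=(5h/\rho)^{1/2}$. The directions with $n(z)\cdot\theta\le\tau$ have mass $\tau^2$ and can be discarded.

Let $\theta$ be one of the remaining directions in the set, and put $X=X(z,\theta)$ and $x_0=z+\rho\tau\theta$. The distance from $x_0$ to the center of $B^+(z)$ is at most $\rho\sqrt{1-\tau^2}\le\rho-5h/2$. The centers of $B^+(z)$ and $B^+(z')$ are at most $2h$ apart. Thus $x_0\in B^+(z')$, and so $x_0\notin U_{z'}$.

Since $n(z')\cdot\theta>0$, the segment $[x_0,X]$ lies in the half-space where $U_{z'}$ is closed. As $X\in U_{z'}$, this segment has a first point $x$ in $U_{z'}$, and $x\in\partial U_{z'}$. Either $x\in D$, or $x=X$ and $\Theta(z',x)=0$. In both cases $x\in\Pi_{z'}$. Moreover, $|x-z|\ge\rho\tau\ge2h$. By the area formula for the radial projection from $z$, the mass of these directions is at most

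$$\int_{\Pi_{z'}\setminus B(z,2h)}\frac{|n(z)\cdot(x-z)|\,|\nu\cdot(x-z)|}{\pi|x-z|^4}\,dS_x .$$

Here $r=|x-z'|\ge h$ is comparable to $|x-z|$. Lemma 3.2(b) gives $|n(z')\cdot(x-z')|\le r^2/\rho$, and hence $|n(z)\cdot(x-z)|\le Cr^2$ by (2.1). It also gives

$$|\nu\cdot(x-z)|=|\nu\cdot(z'-z)|\le|\nu-n(z')|\,h+|n(z')\cdot(z'-z)|\le Crh.$$

The integrand is therefore at most $Ch/r$. By Lemma 3.2(a), its integral is at most $Ch$. ∎

*Proof of Theorem* 3.1(i). Both kernels are probability densities, so the integral equals $2\int_\Sigma(w(z,\cdot)-w(z',\cdot))_+$. Lemma 3.3 bounds the part where $\Theta(z',\cdot)=0$. Elsewhere the integrand is at most $|k_0(z,x)-k_0(z',x)|$.

Let $r=|x-z'|\ge2h$. By (2.1), each factor in the numerator of $k_0$ is $O(r^2)$ and changes by $O(rh)$ when $z'$ is replaced by $z$. The difference of the kernels is therefore $O(h/r)$. For $r<2h$ the same bound follows from the boundedness of $k_0$. Integration completes the proof. ∎

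**LEMMA 3.4.** *Let $D,\tilde D\in\mathcal D(\rho,d)$ have complements at Hausdorff distance at most $\eta$. Let $z\in\partial D$ and $\tilde z\in\partial\tilde D$ satisfy $|z-\tilde z|+|n(z)-\tilde n(\tilde z)|\le\eta$. Then every bounded Lipschitz function $\varphi$ on $\mathbb R^3$ satisfies*

$$|K\varphi(z)-\tilde K\varphi(\tilde z)|\le C(\rho,d)\,\eta^{1/4}\|\varphi\|_{\rm Lip}.$$

*Proof.* We may assume that $\eta$ is small and, after translating $\tilde D$ and doubling $\eta$, that $\tilde z=z$. Let $\tau=\eta^{1/4}$, and let $V$ be the set of directions whose scalar products with both normals exceed $\tau$. The two measures in (2.2) differ by $O(\eta)$ and give mass $O(\tau)$ to the complement of $V$. On $V$ we have $\ell,\tilde\ell\ge2\rho\tau$.

Let $\theta\in V$ and $\ell(\theta)<t<\tilde\ell(\theta)$. The point $x=z+t\theta$ is not in $\tilde U_z$. It is a dilate of $X(z,\theta)$ by a factor between $1$ and $C/\tau$, and $X(z,\theta)$ is within $\eta$ of $\mathbb R^3\setminus\tilde D$. Hence $x$ is within $C\eta/\tau$ of $\partial\tilde U_z$. Polar coordinates and Lemma 3.2(a) yield

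$$\tau^2\int_V(\tilde\ell-\ell)_+\,d\theta\le C\eta/\tau .$$

By symmetry, $\int_V|\tilde\ell-\ell|\,d\theta\le C\tau$. The claim follows from (2.2). ∎

Now let $\Sigma\in C^\infty$. Write $D=\{\phi>0\}$, where $\phi$ is smooth and $0$ is a regular value. On a cube containing $\overline D$ in its interior, truncated Chebyshev expansions give polynomials $P_N$ of degree at most $N$ such that

$$\eta_N:=\|\phi-P_N\|_{C^3}=O(N^{-M})\quad\text{for every }M.\tag{3.1}$$

Let $D_N$ be the part of the cube where $P_N>0$, with boundary $\Sigma_N$ and visibility function $\Theta_N$. For large $N$, the domains $D_N$ lie in a fixed class $\mathcal D(\rho,d)$, and their complements are within $C\eta_N$ of that of $D$.

Cover $\Sigma$ by finitely many open boxes in each of which $\Sigma$ and $\Sigma_N$ are graphs over a face $Q$. The graph parametrizations satisfy $\|\gamma_N-\gamma\|_{C^2(Q)}\le C\eta_N$. By extension and a partition of unity, it suffices to consider functions $\varphi$ with $\|\varphi\|_{\rm Lip}\le1$ and compact support in one box.

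**LEMMA 3.5.** *Let $z:I\to\Sigma_N$ be a coordinate line of any of these charts, and let $0<\delta<1/2$. Define*

$$F(t)=\int_{\Sigma_N}\Theta_N(z(t),x)\,k_\delta(z(t),x)\,\varphi(x)\,dS_x .$$

*Then $F''$ is a measure of total mass at most $CN^c|\log\delta|$, where $C$ and $c$ do not depend on $N$, $\delta$, $\varphi$, or the line.*

*Proof.* Let $x(\xi)$, $\xi\in Q$, be the chart of $\Sigma_N$ in the box that supports $\varphi$. Let $\psi(\xi)$ be $\varphi(x(\xi))$ times the area element. It has compact support and $\|\psi\|_{\rm Lip}\le C$. Set

$$k(t,\xi)=k_\delta(z(t),x(\xi)),\qquad A=\{(t,\xi):x(\xi)\ne z(t),\ ]z(t),x(\xi)[\,\subset D_N\}.$$

Then $F=\int_Q1_Ak\psi\,d\xi$. The set $A$ is bounded and semialgebraic, so it has finite perimeter. We abbreviate $r=|x-z|$ and $\theta=(x-z)/r$.

*Step* (i). *Speed of the shadow edge.* Let $Z$ be the set of $(t,\xi)$ for which $k\ne0$, $[z,x]\subset\overline{D_N}$, and $]z,x[$ meets $\Sigma_N$. On $Z$, let $\zeta=(1-\lambda)z+\lambda x$, $0<\lambda<1$, be the first such meeting point. It exists because the segment is transversal to $\Sigma_N$ at $z$. We have $n(\zeta)\cdot\theta=0$. Put

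$$\alpha=(1-\lambda)\,n(\zeta)\cdot\dot z,\qquad\beta_i=\lambda\,n(\zeta)\cdot\partial_{\xi_i}x\quad(i=1,2).$$

Since $n(z)\cdot\dot z=0$, (2.1) gives $|\alpha|\le C\lambda r$. A graph parametrization does not shorten vectors, and $n(\zeta)$ and $\theta$ are orthonormal. Therefore

$$|\beta|\ge\lambda\sqrt{1-(n(\zeta)\cdot n(x))^2}\ge\lambda|n(x)\cdot\theta|>0 .$$

Also $|k|\le C|n(x)\cdot\theta|/r$ by (2.1). Define $b=k\alpha\beta/|\beta|^2$ on $Z$ and $b=0$ elsewhere. The three estimates show that $|b|\le C$.

*Step* (ii). *A transport identity.* We claim that, as measures on $I\times Q$,

$$k\,D_t1_A=b_1D_{\xi_1}1_A+b_2D_{\xi_2}1_A.\tag{3.2}$$

By De Giorgi's theorem [AFP00, Theorem 3.59], $D1_A=\nu\,dS$ on the reduced boundary of $A$. At each point of that boundary, the blow-up of $A$ is the half-space with inner normal $\nu$.

Where $k=0$, both sides of (3.2) vanish. Consider a reduced boundary point with $k\ne0$. Its segment lies in $\overline{D_N}$ and is transversal at both ends. If the open segment lay in $D_N$, the point would be interior to $A$. So the point belongs to $Z$. With $\lambda$ frozen, the function

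$$(t',\xi')\mapsto P_N\big((1-\lambda)z(t')+\lambda x(\xi')\big)$$

is positive on $A$ and vanishes at this point, where its gradient is a positive multiple of $(\alpha,\beta)$. Hence $\nu$ is parallel to $(\alpha,\beta)$, which proves (3.2).

*Step* (iii). *Variation of $F'$.* Let $\iota_i(t,\xi)\in\{0,\pm1\}$ be the jump of $1_A$ at $(t,\xi)$ in the $\xi_i$ direction. On each line in that direction it is nonzero at only finitely many points. By (3.2) and Fubini's theorem, in the sense of distributions,

$$F'(t)=\int_Q\psi1_A\partial_tk\,d\xi+\int\sum_{\xi_1}\psi b_1\iota_1\,d\xi_2+\int\sum_{\xi_2}\psi b_2\iota_2\,d\xi_1.\tag{3.3}$$

The objects $A$, $\partial_tk$, $b_i$, and $\iota_i$ are defined from $P_N$ by first-order formulas that do not depend on $N$. They are thus tame in the sense of Appendix B.2.

For fixed $\xi_2$, apply Lemma B.1 to the set $\{(t,\xi_1,b_1\iota_1):\iota_1\ne0\}$ and the function $\Phi(v)=\psi(v_1,\xi_2)v_2$. It shows that $\sum_{\xi_1}\psi b_1\iota_1$ has variation at most $CN^c$ in $t$. The last term in (3.3) is treated in the same way.

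For fixed $\xi$, apply Lemma B.1 to the graph of $t\mapsto(1_A\partial_tk,0)$ with $\Phi(v)=v_1$. The variation of $1_A\partial_tk$ is at most $CN^c\sup_t|\partial_tk|$. By (2.1),

$$|\partial_tk|\le\frac{Cr^3}{r^4+\delta^4}\le\frac{C}{\delta+\operatorname{dist}(x,z(I))}.$$

The part of $\Sigma_N$ within distance $a$ of the curve $z(I)$ has area at most $Ca$. The last bound therefore has integral at most $C|\log\delta|$. Integrating these variation bounds proves the lemma. ∎

*Proof of Theorem* 3.1(ii). Let $g=K\varphi\circ\gamma$ in one of the charts, let $Q'\Subset Q$, and let $\Delta_h^2$ be a second difference with small step $h$ in a coordinate direction. Replacing $k_0$ by $k_\delta$ causes an error of at most $C\int_{\Sigma_N}\delta^4(r^4+\delta^4)^{-1}dS\le C\delta^2$. Lemmas 3.4 and 3.5 thus give

$$\|\Delta_h^2g\|_{L^1(Q')}\le C\big(\eta_N^{1/4}+\delta^2+h^2N^c|\log\delta|\big).$$

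Take $\delta=h$ and $N=\lceil h^{-a}\rceil$ with $a>0$ arbitrarily small. By (3.1), the left-hand side is at most $C_\vartheta h^{2-\vartheta}$ for every $\vartheta>0$. Part (i) gives $|\Delta_h^2g|\le Ch$, so

$$\|\Delta_h^2g\|_{L^p(Q')}\le C_\vartheta h^{1+(1-\vartheta)/p}.$$

The characterization of Besov spaces by coordinate differences [Tri83, section 2.5.13] yields the assertion. ∎

## 4. State equation.

**THEOREM 4.1.** *Assume* (A1)–(A2). *For every control and every $i$,*

$$y^{(i)}\in W^{s,p}(\Omega_i)\qquad\text{for }1<p<\infty,\quad0<s<2+2/p .$$

*Moreover, $y^{(i)}\in B^2_\infty(\Omega_i)$, so that $\nabla y^{(i)}$ is log-Lipschitz.*

The proof uses the elliptic results (E1)–(E4) of Appendix B.1. We first isolate the least regular part of the heat flux. On each component $S$ of $\partial\Omega_i$, let $\Lambda=(1-\Delta_S)^{1/2}$. Let $\hat\kappa$ be the sum of $\kappa_j(\cdot,y)$ over the one or two materials $\Omega_j$ adjacent to $S$.

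**LEMMA 4.2.** *Under* (A1)–(A2), *$y^{(i)}\in C^{2-}(\overline{\Omega_i})$ and $J\in C^{0,1}(\Sigma)$. Modulo $C^{2-}(S)$,*

$$\partial_{\nu_i}y^{(i)}\equiv\Lambda y\equiv\begin{cases}\varepsilon\,KJ/\hat\kappa&\text{if }S\subset\Sigma,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

*Proof.* By Lemma A.1, $f$ is piecewise smooth. The Neumann series for (1.3) shows that $J$ is bounded, so $KJ$ is Lipschitz by Theorem 3.1(i). Since $y$ is Hölder continuous, (E1) shows that $y$ is piecewise $C^1$, and hence Lipschitz. A second use of (E1) gives $y^{(i)}\in C^{2-}$. By (1.3), $J$ is Lipschitz.

In $\Omega_i$ we have

$$-\Delta y=\kappa^{-1}\big(f+\nabla_x\kappa\cdot\nabla y+\partial_y\kappa\,|\nabla y|^2\big),\tag{4.2}$$

and the right-hand side is in $C^{0,\alpha}$ for all $\alpha<1$. Thus $y^{(i)}$ differs from the harmonic extension of its trace by a function that is in $C^{2,\alpha}$ for all $\alpha<1$. Now (E3) gives the first congruence in (4.1).

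By (1.2), the sum of $\kappa_j\partial_{\nu_j}y^{(j)}$ over the adjacent materials equals $\varepsilon(KJ-e)$ on $\Sigma$. It equals $-\varepsilon\sigma(y^4-y_0^4)$ on $\Gamma$ and zero on the other interfaces. Since $C^{2-}$ is an algebra containing $e$, $\kappa_j(\cdot,y)$, and $1/\hat\kappa$, the second congruence follows. ∎

*Proof of Theorem* 4.1. Let $1<p<\infty$ and $2\le s<2+2/p$, or let $(s,p)=(2,\infty)$. Theorem 3.1 gives $KJ\in B_p^{s-1-1/p}(\Sigma)$. By (4.1), (E4), and (E3), the trace of $y$ lies in $B_p^{s-1/p}(\partial\Omega_i)$.

If $s<3$, the right-hand side of (4.2) is in $B_p^{s-2}$, and (E2) gives $y^{(i)}\in B^s_p$. If $s\ge3$, the case just treated applies to $s-1<3$ and gives $\nabla y^{(i)}\in B_p^{s-2}\cap L^\infty$. By (E4), the right-hand side of (4.2) is again in $B_p^{s-2}$, and (E2) applies. For finite $p$ the upper bound on $s$ is strict, so the statement for $W^{s,p}$ follows. ∎

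## 5. A furnace with one ring.

Write $\varrho=(x_1^2+x_2^2)^{1/2}$, $B_L=B(0,L)$, and $S_L=\partial B_L$. For $L\ge10$, set

$$R=\{(\varrho-2)^2+(x_3+1)^2<1\}\subset B_4,\qquad\Omega=B_{2L},\qquad O=B_{3L},$$

$$\Omega_0=B_L\setminus\overline R,\qquad\Omega_1=R,\qquad\Omega_2=B_{2L}\setminus\overline{B_L}.$$

The ring is the only conductor. The applied current is $j_g=uv$, where $u\in\mathbb R$ and $v=\mathfrak s\varrho^{-2}(-x_2,x_1,0)$ in $R$, as in [DKSTY11, (1.4)]. Let $\kappa_0,\kappa_1,\kappa_2,\mu,\mathfrak s,y_0$ be arbitrary positive constants, and let $\varepsilon\in(0,1]$ be constant.

Then (A1)–(A2) hold. By uniqueness, $y$ and $J$ are invariant under rotations about the $x_3$-axis. The plane $x_3=0$ touches the ring along its *top circle* and meets $S_L$ in the *equator*. Put $z_t=(\sqrt{L^2-t^2},0,t)$.

**THEOREM 5.1.** *There is $L_0$, depending only on the physical constants, such that the following hold for every $L\ge L_0$, every $u\ne0$, and $i\in\{0,2\}$.*

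(i) *$y^{(i)}\notin W^{2+2/p,p}(\Omega_i)$ for every $1<p<\infty$. In particular, $y^{(i)}\notin H^3(\Omega_i)$.*

(ii) *There is $c>0$, depending on $u$ and the data, such that for all small $\tau>0$,*

$$|\nabla y^{(i)}(z_0-\tau\nu_i)-\nabla y^{(i)}(z_0)|\ge c\,\tau\log(1/\tau).$$

*In particular, $y^{(i)}\notin W^{2,\infty}(\Omega_i)$.*

Two lemmas are needed. The first finds a kink in the irradiation along the equator. The second shows that its coefficient is positive for every nonzero voltage.

**LEMMA 5.2.** *Let $\varphi\in C^{0,1}(\Sigma)$ be rotation invariant, with values $\varphi_{\rm top}$ on the top circle and $\varphi_{\rm eq}$ on the equator. Then, as $t\to0$,*

$$K\varphi(z_t)=K\varphi(z_0)+at+b_L(\varphi_{\rm top}-\varphi_{\rm eq})|t|+o(t),$$

*where $a\in\mathbb R$, and $b_L>0$ depends only on $L$.*

*Proof.* The convex hull of $R$ has a $C^1$ boundary $\hat\Sigma$ with outer normal $\hat n$. This boundary consists of the outer half $T=\partial R\cap\{\varrho>2\}$, the top disk $T_0=\{\varrho\le2,\ x_3=0\}$, and a bottom disk.

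For $x\in\hat\Sigma$, follow the ray from $z_t$ through $x$. Let $X$ be its first point on $\Sigma$ after $z_t$, and let $Y$ be its second intersection with $S_L$. The view factor of the empty ball is the constant $1/(4\pi L^2)$. Comparing (2.2) for $\Omega_0$ and for $B_L$, and parametrizing rays by the point at which they enter the convex hull, we obtain

$$K\varphi(z_t)=\bar\varphi+\int_{\hat\Sigma}\frac{n(z_t)\cdot(x-z_t)\,\big(\hat n(x)\cdot(z_t-x)\big)_+}{\pi|x-z_t|^4}\,\big[\varphi(X)-\varphi(Y)\big]\,dS_x,\tag{5.1}$$

where $\bar\varphi$ is the mean over $S_L$. For small $|t|$, the bottom disk does not contribute.

On $T$ we may replace $X$ by $x$, and the integrand is uniformly Lipschitz in $t$. The function $\hat n(x)\cdot(z_0-x)$ is real-analytic and not identically zero on the connected surface $T$, so its zero set is null. Where it is negative, the integrand vanishes for small $|t|$. Where it is positive, the map $x\mapsto Y$ at $t=0$ is a local diffeomorphism. By Rademacher's theorem, $\varphi$ is differentiable at $Y$ for almost every such $x$. Dominated convergence shows that the integral over $T$ is differentiable at $t=0$.

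On $T_0$ we have $\hat n(x)\cdot(z_t-x)=t$. For small $t>0$, a ray through the interior of $T_0$ next reaches the cylinder $\varrho=2$ at a height in $[-Ct,0)$, which is a point of $R$. Hence $X\in\partial R$ has height $O(t)$ and approaches the top circle as $t\downarrow0$. Likewise, $Y$ approaches the equator. The integral over $T_0$ is therefore

$$t_+\big(2b_L(\varphi_{\rm top}-\varphi_{\rm eq})+o(1)\big),\qquad2b_L=\int_{T_0}\frac{n(z_0)\cdot(x-z_0)}{\pi|x-z_0|^4}\,dS_x>0 .$$

Since $2t_+=t+|t|$, the expansion follows. ∎

**LEMMA 5.3.** *There are $L_0$ and $c>0$ such that, for all $L\ge L_0$ and $u\ne0$,*

$$\min_{\partial R}J-\max_{S_L}J\ge cu^2 .$$

*Proof.* In this proof, constants are independent of $L$ and $u$. Set $g=G(e)=\varepsilon(e-KJ)$ and $E=\operatorname{osc}_\Sigma e$, and let $\bar J$ be the mean of $J$ over $S_L$. Since $y\ge y_0>0$, differences of $y$ are bounded by $C$ times the corresponding differences of $e$. Since $J=\sum_{k\ge0}\varepsilon(1-\varepsilon)^kK^ke$, both $J$ and $KJ$ lie between $\min_\Sigma e$ and $\max_\Sigma e$.

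The temperature is harmonic in $\Omega_0$ and $\Omega_2$. With $r=|x|$, the interface conditions read

$$g=\kappa_2\partial_ry^{(2)}-\kappa_0\partial_ry^{(0)}\ \text{ on }S_L,\qquad g=\kappa_0\partial_ny^{(0)}-\kappa_1\partial_ny^{(1)}\ \text{ on }\partial R.$$

*Step* (i). *The wall is almost isothermal.* Let $x^+$ and $x^-$ be maximum and minimum points of $y|_{S_L}$. In the shell $4<r<L$, compare $y$ with

$$y(x^\pm)\pm(\operatorname{osc}_\Sigma y)\,\frac{1/r-1/L}{1/4-1/L}.$$

This gives $\partial_ry^{(0)}(x^+)\ge-CE/L^2$ and $\partial_ry^{(0)}(x^-)\le CE/L^2$. Since $\partial_ry\le0$ on $\Gamma$, the maximum of $y^{(2)}$ is attained on $S_L$. Hence $\partial_ry^{(2)}(x^+)\le0$.

The symmetry of $w$ gives $\int_\Sigma g=0$. Testing (1.2) with $1$ and using Lemma A.2, we get

$$\int_\Gamma\varepsilon\sigma(y^4-y_0^4)=\int_Rf\le Cu^2.$$

The mean of $y-y_0$ over $\Gamma$ is thus at most $Cu^2/L^2$. The spherical means of $y^{(2)}$ have the form $\text{const}+(4\pi\kappa_2r)^{-1}\int_Rf$, so $y(x^-)-y_0\le Cu^2/L$. Moreover, $y^{(2)}$ lies above the radial harmonic function with values $y(x^-)$ on $S_L$ and $y_0$ on $\Gamma$. It follows that

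$$\partial_ry^{(2)}(x^-)\ge-2\big(y(x^-)-y_0\big)/L\ge-Cu^2/L^2 .$$

Altogether, $g(x^+)\le CE/L^2$ and $g(x^-)\ge-C(u^2+E)/L^2$.

Seen from $S_L$, the ring subtends a solid angle of at most $C/L^2$. Comparison with the empty ball gives $|KJ-\bar J|\le CE/L^2$ on $S_L$. Using $e=KJ+g/\varepsilon$ at $x^\pm$, and then (1.3), we conclude that

$$|e-\bar J|\le\eta\ \text{ and }\ |J-\bar J|\le\eta\ \text{ on }S_L,\qquad\eta:=C(u^2+E)/L^2 .\tag{5.2}$$

*Step* (ii). *The ring is hotter than the wall.* Write $y^{(1)}=u^2\vartheta+\tilde y$, where $\vartheta$ is the function of Lemma A.2 and $\tilde y$ is the harmonic extension of $y|_{\partial R}$. At a minimum point $x_-$ of $y|_{\partial R}$ we have $\partial_n\tilde y\le0$. Hence $-\kappa_1\partial_ny^{(1)}(x_-)\ge cu^2$.

Let $\chi_L$ be harmonic in $\Omega_0$, equal to $1$ on $\partial R$ and to $0$ on $S_L$. Since $\chi_L\ge\chi_{10}$ in $B_{10}\setminus\overline R$, we have $\partial_n\chi_L\ge-C$ on $\partial R$. With $\delta=(y(x_-)-y(x^-))_+$, the maximum principle gives $y^{(0)}\ge y(x_-)-\delta(1-\chi_L)$. Thus $\partial_ny^{(0)}(x_-)\ge-C\delta$, and

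$$cu^2-C\delta\le g(x_-)\le e(x_-)-\min_\Sigma e=\big(e(x_-)-e(x^-)\big)_+ .$$

Since $\delta\le C(e(x_-)-e(x^-))_+$, we obtain $e(x_-)\ge e(x^-)+cu^2$. In particular, $\min_\Sigma e=e(x^-)\ge\bar J-\eta$. By (1.3),

$$J\ge\bar J-\eta+cu^2\quad\text{on }\partial R.\tag{5.3}$$

*Step* (iii). *Bound on the oscillation.* If $\max_\Sigma e$ is attained on $S_L$, then $E\le2\eta$. Otherwise it is attained at some $x_+\in\partial R$. There $\partial_n\tilde y\ge0$ and $\partial_ny^{(0)}\le0$, so $g(x_+)\le Cu^2$.

On $\partial R$, the function $K1_{S_L}$ is continuous and independent of $L$. It is also positive. Indeed, the meridian plane through $z\in\partial R$ cuts $\overline R$ in two disjoint disks, and the one not containing $z$ subtends an angle less than $\pi$. Some ray with $n(z)\cdot\theta>0$ therefore misses $\overline R\setminus\{z\}$, and so do all nearby rays. Thus $K1_{S_L}\ge c$ on $\partial R$, and

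$$Cu^2\ge\varepsilon\big(e(x_+)-KJ(x_+)\big)\ge c\big(e(x_+)-\max_{S_L}J\big).$$

In both cases, $E\le2\eta+Cu^2$. For large $L$, the definition of $\eta$ gives $E\le Cu^2$ and $\eta\le Cu^2/L^2$. The assertion now follows from (5.2) and (5.3). ∎

*Proof of Theorem* 5.1. By (4.1) and Lemmas 5.2 and 5.3, the function $\phi(t)=\partial_{\nu_i}y^{(i)}(z_t)$ satisfies

$$\phi(t)=\phi(0)+at+b|t|+o(t)\qquad\text{with }b>0.\tag{5.4}$$

(i) Suppose $y^{(i)}\in W^{2+2/p,p}=B_p^{2+2/p}$. Its normal derivative then lies in $B_p^{1+1/p}(S_L)$. By rotation invariance, $\phi'\in W^{1/p,p}$ near $0$. Jensen's inequality gives

$$\left|\frac{\phi(t)+\phi(-t)-2\phi(0)}t\right|^p\le4\int_0^t\!\int_{-t}^0\frac{|\phi'(t_1)-\phi'(t_2)|^p}{|t_1-t_2|^2}\,dt_2\,dt_1\longrightarrow0$$

as $t\downarrow0$. By (5.4), the left-hand side tends to $(2b)^p$, a contradiction.

(ii) Let $\Psi=\pm x\cdot\nabla y^{(i)}/L$, with the sign chosen so that $\Psi=\partial_{\nu_i}y^{(i)}$ on $S_L$. This function is harmonic in $\Omega_i$ and continuous up to the boundary. So is $\Psi-\phi(0)-ax_3$, which by (5.4) is at least $b|x_3|/2$ on $S_L\cap B(z_0,r_0)$ for some $r_0>0$. The Poisson representation and (E5) yield

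$$\Psi(z_0-\tau\nu_i)-\Psi(z_0)\ge c\tau\int_{S_L\cap B(z_0,r_0)}\frac{|x_3|\,dS_x}{(\tau+|x-z_0|)^3}-C\tau\ge c\tau\log\frac1\tau-C\tau .$$

Since $\nabla y$ is bounded, this proves (ii). ∎

*Remark* 5.4. Theorem 3.1 is sharp as well. The function $\varphi=1_{\partial R}$ is locally constant on $\Sigma$. By Lemma 5.2 and the argument for (i), $K\varphi$ is neither in $C^1(\Sigma)$ nor in any $B_p^{1+1/p}(\Sigma)$ with $1<p<\infty$.

The control problem of [DKSTY11] tracks $\nabla y$ in $L^2$, subject to $u_a\le u\le u_b$ and to state constraints. If $u_a>0$, then Theorem 5.1 and the following bound apply to every feasible state of the furnace above, and hence to every optimal state.

**COROLLARY 5.5** (order barrier). *Let $L\ge L_0$, $u\ne0$, $k\ge1$, and $\beta>0$. There are $c,h_0>0$ with the following property. Let $\Omega_0$ be partitioned into cells $\mathcal C$ of diameter at most $h\le h_0$, each containing a ball of radius $\beta h$. If $y_h$ is a polynomial of degree at most $k$ on each cell, then*

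$$\Big(\sum_{\mathcal C}\|\nabla(y-y_h)\|^2_{L^2(\mathcal C)}\Big)^{1/2}\ge ch^2 .$$

*Proof.* Let $\Psi=x\cdot\nabla y^{(0)}/L$. We claim that, for small $h$,

$$\|\Psi-P\|_{L^2(B)}\ge ch^{5/2}\tag{5.5}$$

for every ball $B\subset\Omega_0\cap B(z_0,2h)$ of radius $\beta h$ and every polynomial $P$ of degree at most $k$.

By Theorem 4.1, $\Psi$ extends to an element of $B^1_\infty(\mathbb R^3)$. The functions $h^{-1}\Psi(z_0+hx)$ all have the same Zygmund seminorm. After subtraction of suitable affine functions, they are therefore locally bounded and equicontinuous.

If (5.5) failed, a subsequence would converge locally uniformly to a function $\Psi_0$ that is harmonic in $\{x_1<0\}$ and polynomial on a ball there. Then $\Psi_0$ would be polynomial on $\{x_1\le0\}$. However, $z_{ht}=z_0+(0,0,ht)+O(h^2)$ and $\Psi$ is log-Lipschitz, so (5.4) gives

$$\Psi_0(0,0,t)+\Psi_0(0,0,-t)-2\Psi_0(0)=2b|t| .$$

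This contradiction proves (5.5).

By rotation invariance, (5.5) holds with $z_0$ replaced by any point of the equator. At least $c/h$ distinct cells touch the equator. On each of them, apply (5.5) with $P=x\cdot\nabla y_h/L$, and add the squares. ∎

## Appendix A. Estimates for the Joule source.

**LEMMA A.1.** *Under* (A1)–(A2), *$j=\operatorname{curl}H$ belongs to $C^\infty(\overline{O_c})$. Its $C^k$ norms are bounded in terms of $\|H\|_{L^2}$, $\|j\|_{L^2}$, and the data in a fixed neighborhood of $\overline{O_c}$.*

*Proof.* This is a standard bootstrap argument. Testing (1.1) with gradients and with fields supported in $O_c$ gives

$$\operatorname{div}(\mu H)=0\ \text{ in }O,\qquad\operatorname{curl}\big(\mathfrak s^{-1}(j-j_g)\big)=-i\omega\mu H\ \text{ in }O_c .$$

The zero extension of $j$ is divergence free, so its normal trace on $\partial O_c$ vanishes.

Suppose $H,j\in H^k(O_c)$. On a smooth bounded domain, an $L^2$ field with curl and divergence in $H^k$ and zero normal trace lies in $H^{k+1}$ [ABDG98, Corollary 2.15]. Hence $j\in H^{k+1}(O_c)$. Write $H=A+\nabla\phi$ with $A=\operatorname{curl}(-\Delta)^{-1}j$, so that $\operatorname{div}(\mu\nabla\phi)=-\operatorname{div}(\mu A)$. By (E6), first $(-\Delta)^{-1}j$ and then $\phi$ are piecewise $H^{k+3}$ near $\overline{O_c}$. Thus $H\in H^{k+2}(O_c)$. All estimates involved are local, and induction from $k=0$ proves the lemma. ∎

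**LEMMA A.2.** *In the setting of section 5, $f=u^2f_1$ with $0\le f_1\le C$. The solution of $-\kappa_1\Delta\vartheta=f_1$ in $R$, $\vartheta=0$ on $\partial R$, satisfies $c\le-\partial_n\vartheta\le C$. The constants $c,C>0$ are independent of $L$.*

*Proof.* By linearity, take $u=1$. All norms below are $L^2$ norms. Testing (1.1) with $H$ gives $\|j\|\le\|v\|$ and $\omega\mu\mathfrak s\|H\|^2\le\|v\|\|j\|$. The field $\psi_0=\operatorname{curl}(-\Delta)^{-1}v$ lies in $L^2(\mathbb R^3)$ and has curl $v$. Testing with it gives

$$\|v\|^2\le\omega\mu\mathfrak s\|H\|\|\psi_0\|+\|j\|\|v\|\le C\|j\|^{1/2}.$$

So $\|H\|\le C$ and $c\le\|j\|\le C$. By Lemma A.1, the functions $f_1$ for $L\ge10$ lie in a compact subset of $C^1(\overline R)$ consisting of nonnegative, nonzero functions. Hopf's lemma and compactness give the bounds on $\partial_n\vartheta$. ∎

## Appendix B. Elliptic and semialgebraic tools.

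### B.1. Elliptic results.

All domains here are bounded and smooth, and the interfaces are as in (A1).

**(E1)** Let $0<\alpha<1$. Let $a\ge c>0$ be piecewise $C^{0,\alpha}$, let $f\in L^\infty$, and let $g\in C^{0,\alpha}(\mathcal I)$, where $\mathcal I=\bigcup_i\partial\Omega_i$. If $y\in H^1(\Omega)$ satisfies $\int_\Omega a\nabla y\cdot\nabla\xi=\int_\Omega f\xi+\int_{\mathcal I}g\xi$ for all $\xi\in H^1(\Omega)$, then $y$ is piecewise $C^{1,\alpha}$. See [Don21, Theorem 1.2] for the interfaces and [Lie87] for the outer boundary.

**(E2)** Let $1<p\le\infty$ and $s\ge2$. The Dirichlet problem for the Laplacian with right-hand side in $B_p^{s-2}$ and boundary values in $B_p^{s-1/p}$ has its solution in $B^s_p$. Normal derivatives of $B^s_p$ functions have traces in $B_p^{s-1-1/p}$ [RS96, Chapters 2–3].

**(E3)** The Dirichlet-to-Neumann operator differs from $\Lambda$ by a pseudodifferential operator of order zero [Tay11, section 7.11]. Operators of order $m$ map $B^s_p$ into $B_p^{s-m}$ for $1<p\le\infty$, and $\Lambda^{-1}$ has order $-1$.

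**(E4)** For $0<s<2$ and $1<p\le\infty$, the space $B^s_p\cap L^\infty$ is an algebra containing $C^{2-}$ [RS96, Chapter 4].

**(E5)** The Poisson kernel of a domain $D\subset\mathbb R^3$ is bounded above and below by positive multiples of $\operatorname{dist}(x,\partial D)/|x-x'|^3$ [Kra05].

**(E6)** Consider a scalar elliptic equation in divergence form with piecewise smooth coefficients, and let $k\ge0$ be an integer. If the right-hand side is piecewise $H^k$ and the conormal jump is in $H^{k+1/2}$, then every $H^1$ solution is locally piecewise $H^{k+2}$, with the corresponding local estimate [McL00, Theorem 4.20].

### B.2. A variation estimate.

Let $P$ be a real polynomial in three variables of degree at most $N$, where $N\ge2$. Call a set or function *tame* if it is defined from $P$ and real parameters by a first-order formula over the ordered field $\mathbb R$. The formula must be independent of $P$ and $N$, but the values of the parameters are arbitrary.

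A fixed number of polynomials of degree $O(N)$ in a fixed number of variables admits an adapted cylindrical algebraic decomposition with at most $N^c$ cells [BPR06, Chapter 11]. Hence a tame set is a union of at most $N^c$ cells of a cylindrical decomposition, where $c$ depends only on the formula.

**LEMMA B.1.** *Let $I$ be an interval, and let $Y\subset I\times[-M,M]^2$ be tame with finite fibers $Y_t$. For every Lipschitz function $\Phi$ on $[-M,M]^2$,*

$$\operatorname{Var}_{t\in I}\sum_{v\in Y_t}\Phi(v)\le N^c\big(\sup|\Phi|+M\operatorname{Lip}\Phi\big),$$

*where $c$ depends only on the formula defining $Y$.*

*Proof.* Each cell of $Y$ is a point or the graph of a continuous semialgebraic map $(v_1,v_2)$ over an open interval. Its contribution to the variation is at most $2\sup|\Phi|+\operatorname{Lip}\Phi\,(\operatorname{Var}v_1+\operatorname{Var}v_2)$.

Since $\dim Y\le1$, the set $Y\cap\{v_i=a\}$ is finite for all but finitely many $a$. Being tame, it then has at most $N^c$ points. Integrating over $a$ gives $\operatorname{Var}v_i\le2MN^c$. Summing over the cells and increasing $c$ proves the claim. ∎
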